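# The Highest Price of Distributed: Worst-Case Rate Loss in the CEO Problem with Many Agents and Small Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic CEO problem with Gaussian observation noise, the rate loss is the extra sum rate needed because the $M$ encoders cannot cooperate. We study its supremum over all memoryless sources of variance at most $\sigma_X^2$, as the distortion $D$ tends to zero with $\sigma_X^2$ and the noise variance fixed. If $M$ grows at least like $D^{-1-a}$ for some $a>0$, the supremum exceeds the Gaussian rate loss by a term of exact order $D/\log(1/D)+1/(MD)$. In this regime the Gaussian source is therefore not the worst one, but it falls short by a vanishing amount. For $D=\beta M^{-\alpha}$, the excess has order $M^{-\alpha}/\log M$ when $0<\alpha<1/2$. When $1/2\le\alpha<1$, it has order $M^{\alpha-1}$, and we find the exact constant.

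## I. Introduction and Motivation

Berger, Zhang and Viswanathan [1] introduced the CEO problem as a model of estimation from separately compressed noisy observations. Its quadratic Gaussian version was solved through the works [2]–[4]. Eswaran and Gastpar [5], [7] kept the noise Gaussian and bounded the sum rate for general sources. A recent survey is [10].

Atalik, Köse and Gastpar [8], [9] studied the *rate loss* in this model, that is, the gap between the distributed sum rate and the rate of fully cooperating encoders. Their upper bound is exact for a Gaussian source. For other sources and many agents, it adds $\frac12\log(\sigma_X^2/N(X))$ to the Gaussian loss, where $N(X)$ is the entropy power. This term is unbounded over sources of a given variance. An older bound [6] does not depend on the source, but its additional term diverges as $D\downarrow0$. The worst-case rate loss is proposed as a further problem in [8].

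This paper determines how far the additional term can be reduced when the agents are many and the distortion is small. The known lower bound cannot decide this, because it never exceeds the Gaussian loss [8]. We need a converse which shows that separate encoders gain almost nothing from fine structure of the source that cooperating encoders can exploit.

### A. Contribution and Outline

Section II recalls the Gaussian case and fixes a normalization. The results, all for small $D$ and fixed variances, are in Section III:

- Section III-A bounds the cooperative rate from below for every source, and from above for two specially built sources.
- Section III-B gives a source-independent upper bound on the rate loss. It also gives a lower bound on the worst case that matches in order when $M$ grows at least like $D^{-1-a}$.
- Section III-C evaluates the bounds in the two many-agent regimes of [8] and exhibits a transition at $D\asymp M^{-1/2}$.
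- Section III-D compares them with earlier bounds.

Section IV lists what remains open. The two longer proofs are in the appendices.

### B. Notation

The source $X$ is i.i.d. over time. Agent $m\in\{1,\dots,M\}$, with $M\ge2$, observes $Y_m=X+W_m$, where the noises are independent $\mathcal N(0,\sigma_W^2)$. The average of the $Y_m$ is $\bar Y$. As in [7], [8], $R_X^{\rm CEO}(D)$ is the least sum rate for mean-squared error $D$, and $R_X^{\rm R}(D)$ is the least rate of one encoder that sees all observations. The ordinary rate-distortion function is $R_X(D)$. We put

$$L(D)=R_X^{\rm CEO}(D)-R_X^{\rm R}(D),\qquad L^*(D)=\sup_{\mathsf{Var}(X)\le\sigma_X^2}L(D).$$

Our lower bounds use sources with bounded densities. All results therefore also hold if the supremum is restricted to finite differential entropy, as in [8].

Logarithms are natural. The density of $\mathcal N(0,v)$ is $\varphi_v$. We write $J$ for Fisher information, $\mathsf{KL}$ for relative entropy, and $\mathsf W_1,\mathsf W_2$ for Wasserstein distances. The letter $C$ denotes absolute constants.

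### C. Known Tools

**Remote coding** [7, Eqns. (5), (15)]. $R_X^{\rm R}(D)$ is the infimum of $I(\bar Y;U)$ over chains $X-\bar Y-U$ with $\mathsf E(X-U)^2\le D$. For $D>\mathsf{mmse}(X|\bar Y)$,

$$R_X(D)\le R^{\rm R}_X(D)\le\frac12\log^+\frac{\sigma_X^2}{D-\mathsf{mmse}(X|\bar Y)}.\tag{1}$$

**Berger–Tung coding** [11]. If each $U_m$ is $Y_m$ plus independent Gaussian noise, then the sum rate $I(Y_1,\dots,Y_M;U_1,\dots,U_M)$ achieves the distortion $\mathsf{mmse}(X|U_1,\dots,U_M)$.

**Tweedie's and Brown's identities** (see [9]). If $Z=X+\mathcal N(0,v)$ has density $p$, then $\mathsf E[X|Z]=Z+vp'(Z)/p(Z)$ and $\mathsf{mmse}(X|Z)=v-v^2J(Z)$.

**Talagrand's and Gross's inequalities** [12], [13]. For a density $p$,

$$\mathsf W_2^2(p,\varphi_v)\le2v\,\mathsf{KL}(p\|\varphi_v)\le v^2\int p\,\big((\log(p/\varphi_v))'\big)^2.\tag{2}$$

**Transport on the line** [14]. The monotone coupling minimizes the mean of every convex function of the difference. Also, $\mathsf W_1$ is the $L^1$ distance between the distribution functions.

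## II. Exact Rate Loss for the Gaussian Input

Define

$$P=\frac{\sigma_X^2}{D},\quad K=\frac{\sigma_W^2}{D},\quad t=1-\frac1P,\quad \theta=\frac KM,\quad \tau=\frac1{K\log K},$$

and let $\psi(j)=-\frac M2\log(1-\theta j)$. The least distortion attainable for a Gaussian source is $D_{\mathcal N,0}=\sigma_X^2\sigma_W^2/(M\sigma_X^2+\sigma_W^2)$. The condition $D>D_{\mathcal N,0}$ is the same as $\theta t<1$.

**Proposition 1** ([3], [4]; see [8]). *For $X\sim\mathcal N(0,\sigma_X^2)$ and $D_{\mathcal N,0}<D<\sigma_X^2$, the CEO sum rate is $\frac12\log P+\psi(t)$, and the rate loss is $L_{\mathcal N}(D)=\frac{M-1}{M}\psi(t)$.*

In particular, when $D\to0$ and $\theta\to0$,

$$\psi(t)-L_{\mathcal N}(D)=-\tfrac12\log(1-\theta t)=(1+o(1))\,\theta/2.\tag{3}$$

**Normalization.** In the remaining propositions and in all proofs, signals are divided by $\sqrt D$. The target distortion is then $1$, the variance bound is $P$, each noise has variance $K$, and $\bar Y-X$ has variance $\theta$. We write $\gamma=\varphi_P$.

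The symbols $O(\cdot)$ and $o(\cdot)$ refer to $D\downarrow0$, so that $P,K\to\infty$ with a fixed ratio. These symbols, and the phrase "small $D$", may depend on $\sigma_X^2$, $\sigma_W^2$ and a fixed exponent $a>0$. They are uniform in $M$, in the source and in the code.

## III. Main Results

### A. Bounds on the Rate Distortion Function in the Remote Source Coding Problem

The first result says that a Gaussian test channel is nearly optimal for a source unless the source's MMSE is noticeably below the Gaussian MMSE.

**Proposition 2.** *There is an absolute constant $C_0$ such that the following holds for small $D$. Let $1<\mathsf{Var}(X)\le P$, and choose $v$ so that $Z=X+\mathcal N(0,v)$ has $\mathsf{mmse}(X|Z)=1$. Then $\Delta=t-1/v$ is nonnegative, and*

$$R_X(1)\ge I(X;Z)-\frac K2\Delta-C_0\tau .$$

The proof is in Appendix A.

Next we build two sources that are easier than the Gaussian for cooperating encoders. The **ripple source** has density $\gamma(x)(1+\epsilon\sin\omega x)$, where

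$$\omega^2=\log K+\sqrt{\log K},\qquad z=\frac1{K\omega^2},\qquad\epsilon=ze^{\omega^2/2}.\tag{4}$$

Its second moment is $P$, and it does not depend on $M$. Note that $z\sim\tau$, that $\epsilon=K^{-1/2+o(1)}$, and that $e^{-\omega^2}=o(z)$.

The **comb source** is defined for $\tau\le\theta\le K^{-a}$. Put $h^2=\theta\sqrt{\log K}$. Its density is

$$\frac{h}{2\theta n_0}\,\gamma(x)\,\mathbf 1\{\operatorname{dist}(x,h\mathbb Z)\le\theta\},$$

where $n_0$ normalizes. Thus $n_0\mathsf Eg(X)$ is the average over $|y|\le\theta$ of the lattice sums $h\sum_{x\in y+h\mathbb Z}\gamma(x)g(x)$. With $\omega_k=2\pi k/h$, Poisson summation gives $n_0=1+O(e^{-P})$ and

$$h\sum_{x\in y+h\mathbb Z}(x^2-P)\gamma(x)=-\sum_{k\ne0}P^2\omega_k^2e^{-P\omega_k^2/2}\cos\omega_ky .$$

Since $\theta/h\to0$, the terms $k=\pm1$ dominate and the right side is negative. Hence $P-O(e^{-P})\le\mathsf EX^2\le P$.

**Proposition 3.**

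*(a) For the ripple source and $\theta\le\tau$, we have $R_X^{\rm R}(1)\le\frac12\log P+\frac\theta2-(1-o(1))\tau$.*

*(b) For the comb source, we have $R_X^{\rm R}(1)\le\frac12\log P+o(\theta)$.*

*Proof.* (a) We place the reproduction points on the crests of the ripple. Discrete reproductions are natural when the Shannon lower bound is not tight [15].

Put $P_1=P+\theta$. The density of $\bar Y$ is $\varphi_{P_1}(y)(1+\epsilon_1\sin\omega_1y)$, where $\omega_1=\omega P/P_1$ and $\epsilon_1=\epsilon e^{-\omega^2P\theta/2P_1}$. Hence $J(\bar Y)=o(1)$. For a chain $X-\bar Y-U$, Tweedie's identity gives

$$\mathsf E(X-U)^2\le\mathsf E(\bar Y-U)^2+\theta+2\theta\sqrt{J(\bar Y)\,\mathsf E(\bar Y-U)^2}.$$

It therefore suffices to attain $\mathsf E(\bar Y-U)^2=d_0$, where $d_0=1-\theta-2\theta\sqrt{J(\bar Y)}$.

Let $u$ run over the lattice $\{u:\sin\omega_1u=1\}$. For $|d-1|\le\omega^{-3}$, define

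$$q(u)=\frac{2\pi}{\omega_1}\varphi_{P_1-d}(u),\qquad \Pr(U=u\,|\,\bar Y=y)=\frac{q(u)\varphi_d(y-u)}{\varphi_{P_1}(y)\,\vartheta(y)} .$$

With $t_d=1-d/P_1$, the normalizer is $\vartheta(y)=\frac{2\pi}{\omega_1}\sum_u\varphi_{dt_d}(u-t_dy)$.

Poisson summation gives $\sum_uq(u)=1+O(e^{-P})$ and, uniformly in $y$, $\vartheta(y)=1+O(e^{-\omega^2/2})$. It also shows that the conditional mean and variance of $U$ are $t_dy$ and $dt_d$, up to errors $O(\omega^2e^{-\omega^2/2})$. So $\mathsf E(\bar Y-U)^2=d+O(\omega^2e^{-\omega^2/2})$. By continuity, some admissible $d$ gives exactly $d_0$.

Use the normalized $q$ as a reference output law. Since $\log x\le x-1$,

$$\begin{aligned}I(\bar Y;U)&\le\tfrac12\log\frac{P_1}{d}+\frac12-\frac{d_0}{2d}-\mathsf E\log\vartheta(\bar Y)+O(e^{-P})\\&\le\tfrac12\log\frac{P_1}{d_0}-\mathsf E\log\vartheta(\bar Y)+O(e^{-P}).\end{aligned}$$

Because $\sin\omega_1u=1$ on the lattice,

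$$\mathsf E\vartheta(\bar Y)=\big(1+\epsilon_1e^{-d\omega_1^2/2}\big)\sum_uq(u)=1+(1+o(1))z.$$

Moreover $(\vartheta-1)^2=O(e^{-\omega^2})=o(z)$, so $\mathsf E\log\vartheta(\bar Y)\sim\tau$. Finally, $\frac12\log(P_1/d_0)=\frac12\log P+\frac\theta2+o(\tau)$.

(b) Round $\bar Y$ to $h\mathbb Z$, and write $W=\bar Y-X$. The result differs from $X$ by at most

$$\theta+2(|W|+\theta)\mathbf 1\{|W|+\theta\ge h/2\}.$$

Since $h^2/\theta\to\infty$, this has mean square $o(\theta)$. Now apply (1). ∎

### B. Worst-Case Rate-Loss Bounds for the CEO Problem

#### 1) Upper bound

**Theorem 4.** *Fix $\sigma_X^2$ and $\sigma_W^2$. For small $D$ and every $M\ge2$ with $D>D_{\mathcal N,0}$,*

$$L^*(D)\le\frac M{M-1}L_{\mathcal N}(D)+C_0\,\frac{D}{\sigma_W^2\log(\sigma_W^2/D)} .$$

*Proof.* If $\mathsf{Var}(X)\le1$, both rates vanish. Otherwise take $v$ and $\Delta$ from Proposition 2. Then $v\ge1/t>\theta$.

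Use Berger–Tung coding with $U_m=Y_m+\mathcal N(0,Mv-K)$. The average $Z$ of the $U_m$ is sufficient for $X$, so the distortion is $1$. The sum rate is

$$I(X;Z)+\sum_mI(Y_m;U_m|X)=I(X;Z)+\psi(t-\Delta)\le I(X;Z)+\psi(t)-\frac K2\Delta,$$

because $\psi'\ge K/2$. Subtracting the bound of Proposition 2 and using (1) gives $L\le\psi(t)+C_0\tau$. ∎

#### 2) Lower bound

The following converse holds for all codes. It is proved in Appendix B.

**Proposition 5.**

*(a) For the ripple source and $\theta\le\tau$, we have $R_X^{\rm CEO}(1)\ge\frac12\log P+\psi(t)-(\frac12+o(1))\tau$.*

*(b) For the comb source, we have $R_X^{\rm CEO}(1)\ge\frac12\log P+\psi(t)-O(K^{-3})$.*

**Theorem 6.** *Fix $\sigma_X^2$, $\sigma_W^2$ and $a>0$. As $D\downarrow0$, uniformly over $M\ge(\sigma_W^2/D)^{1+a}$,*

$$\big(\tfrac12-o(1)\big)\max\{\theta,\tau\}\;\le\;L^*(D)-L_{\mathcal N}(D)\;\le\;\big(\tfrac12+o(1)\big)\theta+C_0\tau,$$

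*where $\theta=\dfrac{\sigma_W^2}{MD}$ and $\tau=\dfrac{D}{\sigma_W^2\log(\sigma_W^2/D)}$.*

*Proof.* The upper bound follows from Theorem 4 and (3). For the lower bound, subtract Proposition 3 from Proposition 5. If $\theta\le\tau$, the ripple source has

$$L\ge\psi(t)-\theta/2+\big(\tfrac12-o(1)\big)\tau .$$

If $\theta\ge\tau$, the comb source has $L\ge\psi(t)-o(\theta)$. In both cases (3) gives the claim. ∎

### C. Asymptotic Analysis of the Bounds

#### 1) Fixed small $D$, large $M$

As $M\to\infty$, both $L_{\mathcal N}(D)$ and $\psi(t)$ tend to $L^\infty_{\mathcal N}(D)=\frac{\sigma_W^2}2\big(\frac1D-\frac1{\sigma_X^2}\big)$.

**Corollary 7.** *For fixed variances, as $D\downarrow0$,*

$$L_{\mathcal N}^\infty(D)+\big(\tfrac12-o(1)\big)\tau\le\liminf_{M\to\infty}L^*(D)\le\limsup_{M\to\infty}L^*(D)\le L_{\mathcal N}^\infty(D)+C_0\tau .$$

*Proof.* Theorem 6 is uniform in $M$, so we may let $M\to\infty$ first. ∎

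#### 2) $D=\beta M^{-\alpha}$, large $M$

**Corollary 8.** *Fix the variances and $\beta>0$, and let $D=\beta M^{-\alpha}$. As $M\to\infty$,*

$$L^*(D)-L_{\mathcal N}(D)=\begin{cases}\Theta\!\left(\dfrac{1}{M^{\alpha}\log M}\right)&\text{if }0<\alpha<\frac12,\\[3mm](1+o(1))\dfrac{\sigma_W^2}{2\beta}\,M^{\alpha-1}&\text{if }\frac12\le\alpha<1.\end{cases}$$

*For $\alpha=1$ and $\beta>\sigma_W^2$, the difference is at most $\frac12\log\frac{\beta}{\beta-\sigma_W^2}+o(1)$.*

*Proof.* Here $\theta=\sigma_W^2M^{\alpha-1}/\beta$ and $\tau\sim\beta M^{-\alpha}/(\alpha\sigma_W^2\log M)$. So $\theta=o(\tau)$ for $\alpha<1/2$, and $\tau=o(\theta)$ for $\alpha\ge1/2$. For $\alpha<1$, apply Theorem 6 with $0<a<1/\alpha-1$. For $\alpha=1$, apply Theorem 4. ∎

### D. Comparison with Previous Bounds

The table shows the term that each bound adds to $L_{\mathcal N}^\infty(D)$ in the limit $M\to\infty$.

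| Bound | Additional term as $D\downarrow0$ |
|---|---|
| Upper bound of [6], as quoted in [8] | $\sim\frac14\log(1/D)$ |
| Upper bound of [8], [9], for $D<N(X)$ | $\frac12\log(\sigma_X^2/N(X))$ |
| Theorem 4, every source | at most $(C_0+o(1))\,D/(\sigma_W^2\log(1/D))$ |
| Theorem 6, ripple source | at least $(\frac12-o(1))\,D/(\sigma_W^2\log(1/D))$ |

The last row shows that no bound depending on the source only through its variance can improve the order of the third row.

For finite $M$, the bound of [8] also contains the term $\frac M{M-1}L_{\mathcal N}(D)$. The comb source shows that a source-independent bound needs the full factor $\frac{M}{M-1}$, up to an additive $o(\theta)$, when $1/2\le\alpha<1$.

**Remark 9.** It is stated in [7, Sec. IV-C] that the Gaussian source maximizes the rate loss. Theorem 6 shows that this fails as an exact inequality. In the regime of that theorem, it holds up to a vanishing term.

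## IV. Conclusion and Outlook

For small distortion and $M\ge(\sigma_W^2/D)^{1+a}$, we found the order of the gap between the worst-case and the Gaussian rate loss. Two effects produce the gap. Cooperating encoders can align their reproduction points with a faint ripple in the density, and they can remove almost all the noise from a source concentrated near a fine lattice. The second effect dominates once $D$ is of order $M^{-1/2}$ or smaller.

We have not determined the best constant in front of $\tau$, a matching lower bound for $\alpha=1$, or the worst case at distortions that are not small.

## Appendix A: Proof of Proposition 2

Translate $X$ so that $\mathsf EX^2=P$. Put $Q=P+v$. The linear estimate $PZ/Q$ has error $Pv/Q=1/(1-\Delta)$, which is at least $1$. Hence $\Delta\ge0$ and $v\ge1$.

Let $U$ satisfy $\mathsf E(X-U)^2\le1$, with $Z-X$ independent of $(X,U)$. We must show that

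$$G:=I(X;Z)-I(X;U)-K\Delta/2\le C_0\tau.$$

Assume $G>0$. The half-bit argument of Zamir and Feder [16] gives

$$I(X;Z)-I(X;U)\le I(X;Z|U)\le\tfrac12\log(1+1/v)\le\tfrac12\log2 .$$

So $\Delta\le1/K$ and $v\le2$.

**Step 1: reduction to transport.** Let $p$ be the density of $Z$, and let $\ell=\log(p/\varphi_Q)$. This function has at most quadratic growth. Brown's identity gives

$$\mathsf E\,\ell'(Z)^2=J(Z)-\frac1Q=\frac{\Delta}{(1-\Delta)v^2}\le\Delta.\tag{5}$$

Put $Z'=QU/P$ and $\kappa=\mathsf E\,\mathsf{KL}(\mathsf P_{X|U}\|\mathsf P_{X|Z=Z'})$. The second argument is the posterior kernel of $X$ given $Z$, evaluated at the point $Z'$. We have

$$\log\frac{d\mathsf P_{X|Z=y}}{d\mathsf P_X}(x)=\frac12\log\frac Qv+\frac{x^2}{2P}-\frac{1-\Delta}2\Big(x-\frac{Py}Q\Big)^2-\ell(y).$$

Averaging at $(X,Z)$ gives $I(X;Z)=\frac12\log\frac Qv-\mathsf E\ell(Z)$. Averaging at $(X,Z')$ gives $I(X;U)-\kappa\ge\frac12\log\frac Qv-\mathsf E\ell(Z')$. Therefore

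$$G\le\mathsf E\ell(Z')-\mathsf E\ell(Z)-\kappa-K\Delta/2.\tag{6}$$

Also $\|X-Z'\|_2\le Q/P+v/\sqrt P$, so

$$\mathsf E(Z-Z')^2\le2v+CP^{-1/2}\le5.\tag{7}$$

Let $\tilde Z$ have the law of $Z'$ and be monotonically coupled with $Z$. Put

$$d=|\tilde Z-Z|,\qquad w^2=\mathsf Ed^2,\qquad B=\log P,\qquad\zeta=\mathsf E(d-B)_+^2 .$$

Then $\zeta\le w^2\le5$.

**Step 2: the increase of $\ell$.** We claim that

$$\mathsf E\ell(Z')-\mathsf E\ell(Z)\le Cw\sqrt\Delta+2B^2\zeta/P+P^{-2}.\tag{8}$$

Let $f=|\ell'|\sqrt p/2$, so that $|(e^{\ell/2})'|=f/\sqrt{\varphi_Q}$. Let $f^*$ be its uncentered Hardy–Littlewood maximal function. The $L^2$ maximal inequality and (5) give $\|f^*\|_2\le C\sqrt\Delta$.

Between $Z$ and $\tilde Z$ we have $\varphi_Q^{-1/2}\le\varphi_Q(Z)^{-1/2}e^{\Upsilon}$, where $\Upsilon=(2|Z|d+d^2)/(4Q)$. Integrating along this segment gives

$$e^{(\ell(\tilde Z)-\ell(Z))/2}\le1+Ve^\Upsilon,\qquad V=\frac{d\,f^*(Z)}{\sqrt{p(Z)}}.$$

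Hence $\frac12(\ell(\tilde Z)-\ell(Z))\le eV+(\Upsilon-1)_+$. By Cauchy–Schwarz, $\mathsf EV\le Cw\sqrt\Delta$.

By (2) and (5), there is $Z_0\sim\mathcal N(0,Q)$ with $\|Z-Z_0\|_2\le Q\sqrt\Delta$. Using $|Z|\le|Z-Z_0|+(|Z_0|-B\sqrt Q)_++B\sqrt Q$, we get

$$\mathsf E(\Upsilon-1)_+\le\frac{w\sqrt\Delta}2+\frac{we^{-B^2/4}}{2\sqrt Q}+\mathsf E\Big(\frac{Bd}{2\sqrt Q}+\frac{d^2}{4Q}-1\Big)_+ .$$

The last integrand is at most $\big(\frac{B^2d^2}{2Q}-\frac34\big)_+$. For large $P$, this is at most $B^2(d-B)_+^2/Q$. This proves (8).

Since $G>0$, inequalities (6) and (8) imply $\kappa\le K^{-1/3}$ for small $D$.

**Step 3: $Z-Z'$ is almost an independent Gaussian.** By (5), $\|p'\|_1\le\sqrt{J(Z)}\le K^{-1/3}$.

For complex $s$, put $p_s=\mathsf P_X*\varphi_{sv}$, so that $p_1=p$. Direct integration gives $\|\varphi_s\|_1=(|s|/\operatorname{Re}s)^{1/2}$ and $\|\varphi_s'\|_1\le|s|^{1/2}/\operatorname{Re}s$. So the analytic $L^1$-valued map $s\mapsto p_s'/s$ is bounded by $C$ on the strip $\frac14\le\operatorname{Re}s\le2$. On the line $\operatorname{Re}s=2$ its norm is at most $\|p'\|_1$, because $p_s'=p'*\varphi_{(s-1)v}$. The three-lines theorem yields

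$$\|p_{1/2}'\|_1\le C\|p'\|_1^{1/7}\le CK^{-1/21}.$$

The law $\mathsf P_{X|Z=y}*\varphi_v$ has density $x\mapsto\varphi_{2v}(x-y)\,p_{1/2}(\frac{x+y}2)/p(y)$. Let $\Pi(y)$ be its $L^1$ distance from $\mathcal N(y,2v)$. With $N'\sim\mathcal N(0,v/2)$ we have $p(y)=\mathsf Ep_{1/2}(y+N')$, and so

$$p(y)\Pi(y)=\mathsf E|p_{1/2}(y+N')-p(y)|\le2\int|p'_{1/2}(x)|\Pr(N'>|x-y|)\,dx.$$

For $A\ge1$, define

$$H(y)=2\int|p'_{1/2}(x)|\Pr\big(N'>(|x-y|-A)_+\big)dx+\int_{y-A}^{y+A}|p'| .$$

Then $\int H\le CAK^{-1/21}$. If $|Z'-Z|\le A$, both $p(Z')\Pi(Z')$ and $|p(Z')-p(Z)|$ are at most $H(Z)$. Since $\Pi\le2$, it follows that $\Pi(Z')\le4H(Z)/p(Z)$. With (7) and $A=K^{1/63}$,

$$\mathsf E\,\Pi(Z')\le4\int H+\frac{10}{A^2}\le CK^{-2/63}.$$

By Pinsker's inequality and data processing, the mean $L^1$ distance between $\mathsf P_{Z|U}$ and $\mathsf P_{X|Z=Z'}*\varphi_v$ is at most $\sqrt{2\kappa}$. A maximal coupling therefore provides $N\sim\mathcal N(0,2v)$, independent of $U$, with

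$$\Pr(Z\ne Z'+N)\le K^{-1/32}.\tag{9}$$

From (7) and (9),

$$\zeta\le\mathsf E(|Z-Z'|-B)_+^2\le\mathsf E(Z-Z')^2-\mathsf E\min\{N^2,B^2\}+B^2K^{-1/32}\le K^{-1/40}.\tag{10}$$

**Step 4: deconvolution.** We use the band-limited smoothing device from Wasserstein deconvolution; see, e.g., [17].

Let $F_Z$ and $F_{Z'}$ be the distribution functions. By (7), (9) and Cauchy–Schwarz, $\mathsf E|Z-Z'-N|\le CK^{-1/64}$. Taylor's formula gives $\|F_Z*\varphi_{2v}-F_Z\|_1\le v\|p'\|_1$. Hence

$$\|(F_{Z'}-F_Z)*\varphi_{2v}\|_1\le CK^{-1/64}.$$

Fix a Schwartz probability density $k$ whose Fourier transform $\hat k$ is supported in $[-1,1]$. Put $\Omega^2=(\log K)/400$, and let $\Xi$ be an independent variable with density $\Omega k(\Omega x)$. This density equals $\varphi_{2v}*g$, where $\hat g(\xi)=\hat k(\xi/\Omega)e^{v\xi^2}$. Moreover,

$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{3\Omega^2}.$$

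Consequently $\mathsf W_1(Z+\Xi,Z'+\Xi)\le K^{-1/200}$.

Apply the inequality $y^2\le2B|y|+(|y|-B)_+^2$ to the monotone coupling of $Z+\Xi$ and $Z'+\Xi$. That coupling is optimal for both terms on the right, so (10) gives

$$\mathsf W_2^2(Z+\Xi,Z'+\Xi)\le2BK^{-1/200}+K^{-1/40}.$$

Since $\|\Xi\|_2\le C/\Omega$, the triangle inequality gives $w\le C/\sqrt{\log K}$.

Inserting this bound and (10) into (6) and (8), we obtain

$$G\le C\sqrt{\Delta/\log K}-K\Delta/2+o(\tau).$$

Maximizing over $\Delta$ gives $G\le C_0\tau$. ∎

## Appendix B: Proof of Proposition 5

The single-letter reduction below is the standard one [3], [4], [18]. Bounding the Fisher information of a message by its mutual information is also a known idea [2], [19], and identity (13) is the square behind the van Trees inequality [20]. The additional step here is to keep the slack in these inequalities and use it, through analytic continuation, to control the oscillation of the decoder's bias.

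### 1) A single-letter inequality with slack

Take a code of length $n$, sum rate $R$ and distortion $D'\le2$, with messages $U_1,\dots,U_M$. The messages are independent given $X^n$, and so are the observations of each agent. Thus

$$\begin{aligned}nR&\ge I(X^n;U_1,\dots,U_M)+\sum_mI(Y_m^n;U_m|X^n)\\&\ge\sum_{k=1}^n\Big[I(X_k;\hat X_k)+\sum_mI(Y_{m,k};U_m|X^n)\Big].\end{aligned}$$

Choose $k$ uniformly at random, drop it from the notation, and let $T=(k,(X_l)_{l\ne k})$. Then $T$ is independent of $(X,Y_1,\dots,Y_M)$, and

$$R\ge I(X;\hat X)+\sum_mI(Y_m;U_m|X,T).\tag{11}$$

Given $T$, the messages come from the $Y_m$ through independent channels $q_m(u|y)$ with finite output alphabets, and $\hat X$ is a function of the messages.

Fix $T$, and write $\mathsf E_x$ for expectation given $T$ and $X=x$. The functions $f_m(u|x)=\int q_m(u|y)\varphi_K(y-x)\,dy$ are entire in $x$. After unused messages are discarded, they are positive on $\mathbb R$. Define

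$$S_m=\partial_x\log f_m(U_m|x),\qquad S=\sum_mS_m,\qquad j_m=\mathsf E_xS_m^2,\qquad j=\sum_mj_m,$$

$$I_m=I(Y_m;U_m|X=x,T),\qquad c=\frac2K\sum_mI_m .$$

The $S_m$ are conditionally independent and centered.

Let $\nu_m$ be the conditional law of the standardized noise $(Y_m-x)/\sqrt K$ given $U_m$. Its mean is $\sqrt KS_m$, so its average variance is $1-Kj_m$. The maximum-entropy bound gives $I_m\ge-\frac12\log(1-Kj_m)$. By convexity, $\sum_mI_m\ge\psi(j)$.

Put $\mu=\psi'(t)=K/(2(1-\theta t))$. We can then define a function $\delta(x)\ge0$ by the first of the relations

$$\sum_mI_m=\psi(t)+\mu(j+\delta-t),\qquad j\le c\le\frac{j+\delta}{1-\theta}.\tag{12}$$

The two inequalities follow from $\psi(j)\ge Kj/2$ and $\psi(t)\le\mu t$.

For the decoder, define

$$b(x)=\mathsf E_x\hat X-tx,\qquad s(x)^2=\mathsf E_x(\hat X-tx)^2,\qquad\mathcal E=\hat X-tx-S,\qquad r(x)^2=\mathsf E_x\mathcal E^2,$$

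with $r,s\ge0$. The function $b$ is entire, and $|b|\le\min\{r,s\}$ on $\mathbb R$. Differentiating gives

$$b'=j-t+\mathsf E_x[S\mathcal E],\qquad j+s^2=2t+2b'+r^2.\tag{13}$$

So the following two expressions define the same function:

$$\Gamma=j+\delta+s^2-2t-\frac{2xb}P=\delta+r^2+\frac{2(\gamma b)'}{\gamma}.\tag{14}$$

Both sources have $\mathsf EX^2=P-O(e^{-P})$. Expanding $D'=\mathsf E(\hat X-tX-X/P)^2$ therefore gives

$$\mathsf E\Gamma=\mathsf E[j+\delta-t]+D'-1+O(e^{-P}),$$

where the expectations are over $(X,T)$.

Let $p$ now be the source density, and put $\bar p=(p/\gamma)*\varphi_1$. The Donsker–Varadhan inequality, with test function $\log(\varphi_1(x-\hat x)/\gamma(x))$, gives

$$I(X;\hat X)\ge\tfrac12\log P+\tfrac12(1-D')-\mathsf E\log\bar p(\hat X)-O(e^{-P}).$$

Combining these facts with (11) and (12),

$$R+(\mu+\tfrac12)(D'-1)\ge\tfrac12\log P+\psi(t)+\mu\,\mathsf E\Gamma-\mathsf E\log\bar p(\hat X)-O(Ke^{-P}).\tag{15}$$

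We will bound the right side uniformly over codes. The proposition then follows by taking codes with $\limsup D'\le1$.

### 2) Regularity forced by the observation noise

**Lemma 10.** *Let $K>6$, put $\lambda=c''+4c/K$, and let $\xi$ be real with $\xi^2\le K$. Write $E_\xi(x)=\exp\big(\frac12\xi^2e^{\xi^2/K}c(x)\big)$. For every real $x$:*

*(i) $\lambda\ge c/K$, and $x$ is an endpoint of a unit interval on which $c\ge(1-6/K)c(x)$.*

*(ii) $|b(x+\mathrm i\xi)|\le E_\xi s+|\xi|$.*

*(iii) $|b(x+\mathrm i\xi)-\mathrm i\xi(j-t)|\le E_\xi r+C\xi^2\sqrt{c\lambda}$.*

*(iv) $|\mathsf E_xe^{\mathrm i\xi S}|\le\exp\big(-\xi^2j/2+|\xi|^3\sqrt{c\lambda}\big)$.*

*Proof.* Let $g_m$ be the density of $\nu_m$ with respect to $\mathcal N(0,1)$, and let $\Phi(g)=g\log g-g+1\ge0$. Then $I_m=\mathsf E_x\int\Phi(g_m)\varphi_1$.

For fixed $x_0$,

$$I_m(x)=\int\mathsf{KL}\big(q_m(\cdot|y)\,\|\,f_m(\cdot|x_0)\big)\varphi_K(y-x)\,dy-\mathsf{KL}\big(f_m(\cdot|x)\,\|\,f_m(\cdot|x_0)\big).$$

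Differentiating twice at $x=x_0$ gives

$$KI_m''+I_m+Kj_m=\mathsf E_x\int w^2\Phi(g_m(w))\varphi_1(w)\,dw .$$

Since $Kj_m\le2I_m$, summing over $m$ yields

$$c''\ge-\frac{3c}K,\qquad\sum_m\mathsf E_x\int(1+w^2)\Phi(g_m)\varphi_1\le\frac{K^2\lambda}2.\tag{16}$$

(i) The first claim follows from (16). Suppose the second fails. Then there are $x_1<x<x_2$, each within distance $1$ of $x$, at which $c<(1-6/K)c(x)$. The maximum $c^*\ge c(x)$ of $c$ on $[x_1,x_2]$ is attained in the interior. Taylor's formula at that point and (16) give $c(x_1)\ge(1-6/K)c^*$, a contradiction.

For the other parts, let $\rho_m=\mathsf W_2(\nu_m,\mathcal N(0,1))$, so that $|S_m|\le\rho_m/\sqrt K$. By (2), $\rho_m^2\le2\int\Phi(g_m)\varphi_1$. The independent coupling, followed by Young's inequality $gw^2/4\le\Phi(g)+e^{w^2/4}-1$, gives

$$\rho_m^4\le2+2\int w^4d\nu_m\le18+8\int w^2\Phi(g_m)\varphi_1 .$$

Use the first bound when $\rho_m^2\le6$ and the second otherwise. In both cases $\rho_m^4\le16\int(1+w^2)\Phi(g_m)\varphi_1$. By (16) and Cauchy–Schwarz,

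$$\sum_m\mathsf E_x\rho_m^2\le Kc,\qquad\sum_m\mathsf E_x\rho_m^3\le3K^{3/2}\sqrt{c\lambda}.\tag{17}$$

(ii) Put $\xi_0=\xi/\sqrt K$ and

$$\Lambda_m=\frac{f_m(U_m|x+\mathrm i\xi)}{f_m(U_m|x)}=\int e^{\mathrm i\xi_0w+\xi_0^2/2}\,d\nu_m(w),\qquad\Lambda=\prod_m\Lambda_m .$$

The factors are independent with mean $1$. The integrand has standard Gaussian mean $1$ and Lipschitz constant $|\xi_0|e^{\xi_0^2/2}$, so $|\Lambda_m-1|\le|\xi_0|e^{\xi_0^2/2}\rho_m$. By (17), $\mathsf E_x|\Lambda|^2\le E_\xi^2$. Now (ii) follows from

$$b(x+\mathrm i\xi)=\mathsf E_x[\Lambda(\hat X-tx)]-\mathrm it\xi .$$

(iii) The right side of the last display equals

$$\mathsf E_x[\Lambda\mathcal E]+\sum_m\mathsf E_x[(\Lambda_m-1)S_m]-\mathrm it\xi.$$

The derivative of $e^{\mathrm i\xi_0w+\xi_0^2/2}-\mathrm i\xi_0w$ has modulus at most $\xi_0^2(1+|w|)$. The optimal coupling therefore gives

$$|\Lambda_m-1-\mathrm i\xi S_m|\le\xi_0^2(2\rho_m+\rho_m^2).$$

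Multiply by $|S_m|$ and sum. Then (17) and $c/\sqrt K\le\sqrt{c\lambda}$ give (iii).

(iv) Since $j_m\le1/K$, Taylor's formula gives $|\mathsf E_xe^{\mathrm i\xi S_m}|\le1-\xi^2j_m/2+|\xi|^3\mathsf E_x|S_m|^3/6$. Multiply over $m$ and use (17). ∎

**A cutoff.** Given a threshold $A$, let $\mathcal B=\{c>A\}\cup\{|x|\ge P\}$, and let $\mathcal B^+$ be its open $1$-neighborhood. Let $\chi$ be the indicator of $\{\operatorname{dist}(x,\mathcal B)>1/2\}$, convolved with a fixed smooth density supported in $[-1/4,1/4]$.

Then $\chi=1$ off $\mathcal B^+$, and $\chi=0$ within distance $1/4$ of $\mathcal B$. Each derivative of $\chi$ is bounded by a constant depending only on its order. Since $1-\chi\ge0$ has bounded second derivative, $\chi'^2\le C(1-\chi)$.

We will also use two facts about $\gamma$ for $|x|\le P$. First, $|\gamma^{(k)}(x)|\le C_k\gamma(x)$. Second, $\gamma$ changes by a bounded factor within distance $2$ of $x$.

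### 3) The ripple source

Fix $T$. Put $\eta=\omega^{-3}$, take $A=1+\eta$, and define the total slack

$$\Sigma=\int\gamma\,(\delta+r^2).$$

**The set $\mathcal B^+$ is paid for by the slack.** Suppose $c(x)>1+\eta$. By Lemma 10(i) and (12), $j+\delta\ge1+\eta/2$ on an adjacent unit interval. Translate the density $6y(1-y)$ to that interval. Let $\bar j$ be the mean of $j+\delta$ under it, and let $\Sigma_0$ be the unweighted integral of $\delta+r^2$ over the interval.

By (13), $j+\delta-t\le\delta+b'+r\sqrt j$. Integrating the term $b'$ by parts gives

$$\eta\bar j/3\le\bar j-1\le\tfrac32\Sigma_0+6\sqrt{\Sigma_0}+\sqrt{\tfrac32\bar j\,\Sigma_0}.$$

Dividing by $\bar j\ge1$ shows that $\Sigma_0\ge\eta^2/C$. Hence $\int_{y-2}^{y+2}(\delta+r^2)\ge\eta^2/C$ for every $y\in\mathcal B^+$ with $|y|<P-1$. By Fubini's theorem,

$$\int_{\mathcal B^+}\gamma=O(\omega^6\Sigma+e^{-P/3}).\tag{18}$$

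On the support of $\chi$ we have $j\le c\le1+\eta$. For any $g$ with $|g|\le1$ and $|g'|\le\omega$, identity (13) and integration by parts give

$$\Big|\int\chi\gamma g\,(j-t)\Big|\le C\omega\sqrt\Sigma.\tag{19}$$

Also, $\int\chi\gamma c''=\int(\chi\gamma)''c\le C\big(1/P+\int_{\mathcal B^+}\gamma\big)$. By Cauchy–Schwarz and (18),

$$\int\chi\gamma\sqrt{c\lambda}=O(\omega^3\sqrt\Sigma+K^{-1/2}).\tag{20}$$

**The bias barely oscillates.** Let $F(x)=\gamma(x)b(x)e^{\mathrm i\omega x}$, an entire function. Write $F(x)=F(x+\mathrm i\omega)-\mathrm i\int_0^\omega F'(x+\mathrm i\xi)\,d\xi$ and integrate by parts against $\chi$. This gives

$$\int F=\int(1-\chi)F+\mathrm i\int_0^\omega\!\!\int\chi'(x)F(x+\mathrm i\xi)\,dx\,d\xi+\int\chi(x)F(x+\mathrm i\omega)\,dx,$$

where

$$F(x+\mathrm i\xi)=\gamma(x)\,e^{\mathrm i(\omega-\xi/P)x}\,e^{-\omega\xi+\xi^2/2P}\,b(x+\mathrm i\xi).$$

On the support of $\chi$, for $0\le\xi\le\omega$, we have $E_\xi\le(1+o(1))e^{\xi^2/2}$ and $s\le r+2$. By Lemma 10(ii) and (18), the first two terms have modulus at most

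$$C\omega\int_{\mathcal B^+}\gamma\,(1+r)=O(\omega^7\Sigma+\omega e^{-P/3}).$$

For the third term, use Lemma 10(iii), then (19) with $g=e^{\mathrm i\omega tx}$, and (20). Its modulus is at most

$$(1+o(1))e^{-\omega^2}\Big[e^{\omega^2/2}\sqrt\Sigma+O\big(\omega^5\sqrt\Sigma+\omega^2K^{-1/2}\big)\Big].$$

Altogether,

$$\Big|\int F\Big|\le(1+o(1))e^{-\omega^2/2}\sqrt\Sigma+O\big(\omega^7\Sigma+\omega^2e^{-\omega^2}K^{-1/2}\big).$$

The second form of (14) and integration by parts give $\mathsf E[\Gamma|T]\ge(1-\epsilon)\Sigma-2\epsilon\omega|\int F|$. By (4), we have $\epsilon\omega^8\to0$ and

$$K^{1/2}\epsilon\,\omega^3e^{-\omega^2}=z\,\omega^3e^{-\frac12\sqrt{\log K}}=o(z).$$

Since $\mu\sim K/2$, it follows that

$$\mu\,\mathsf E[\Gamma|T]\ge(1-o(1))\frac K2\Sigma-(1+o(1))Kz\omega\sqrt\Sigma-o(z).\tag{21}$$

**The reproduction does not align with the crests.** Here $\bar p(y)=1+z\sin\omega y$, and $p\le2\gamma$. We claim that

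$$\mathsf E[\log\bar p(\hat X)|T]\le2z\int\gamma\,|\mathsf E_xe^{\mathrm i\omega\hat X}|\le2z\big(o(1)+\sqrt K\,\Sigma\big).\tag{22}$$

Only the second inequality needs proof, and it is trivial if $\Sigma\ge K^{-1/2}$. Assume $\Sigma<K^{-1/2}$.

By (18), $\mathcal B^+$ has $\gamma$-measure $o(1)$. By (19) with $g=1$, the nonnegative function $\chi(1+\eta-j)$ has $\gamma$-integral $o(1)$. Together with (20), this shows that $j\ge1/2$ and $\omega^3\sqrt{c\lambda}\le1$ outside a set of $\gamma$-measure $o(1)$. Lemma 10(iv) then gives $\int\gamma|\mathsf E_xe^{\mathrm i\omega S}|=o(1)$. Finally,

$$|\mathsf E_xe^{\mathrm i\omega\hat X}|\le|\mathsf E_xe^{\mathrm i\omega S}|+\omega r(x),$$

and $\omega\int\gamma r\le\omega\sqrt\Sigma=o(1)$. This proves (22).

Subtract (22) from (21) and minimize over $\Sigma\ge0$. For every $T$, the result is at least

$$-(1+o(1))\frac{Kz^2\omega^2}2-o(z)=-\big(\tfrac12+o(1)\big)\tau .$$

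Averaging over $T$ and using (15) proves part (a).

### 4) The comb source

Poisson summation gives $\bar p\le1+O(e^{-1/h^2}+e^{-P})\le1+K^{-3}$. Also $\mu\le K$. In view of (15), it remains to prove $\mathsf E\Gamma\ge-O(K^{-4})$.

Fix $T$ and a translate $\mathbb L$ of $h\mathbb Z$. Write $\langle g\rangle=h\sum_{x\in\mathbb L}\gamma(x)g(x)$. We will show that

$$\langle\Gamma\rangle\ge-O(K^{-4})\,(1+\langle s^2\rangle).\tag{23}$$

Averaging (23) over $T$ and over the translates finishes the proof, since $\mathsf Es^2\le(\sqrt{D'}+1)^2$.

Take the threshold $A$ to be a large absolute constant. Use the second form of (14) for $\chi\Gamma$ and the first form for $(1-\chi)\Gamma$. We have

$$2|\chi'b|\le\tfrac12(1-\chi)s^2+C\mathbf 1_{\mathcal B^+},\qquad\frac{2|xb|}P\le\frac{s^2}2+\frac{2x^2}{P^2}.$$

Therefore, with $C$ independent of $A$,

$$\Gamma\ge\frac{2(\chi\gamma b)'}\gamma+(1-\chi)(j+\delta)-C\Big(1+\frac{x^2}{P^2}\Big)\mathbf 1_{\mathcal B^+}.\tag{24}$$

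Let $y\in\mathcal B^+$ with $|y|<P-1$. By Lemma 10(i) and (12), there is an interval of length $1/4$, within distance $2$ of $y$, on which $\chi=0$ and $j+\delta\ge A/2$. Hence

$$h\sum_{x\in\mathbb L,\ |x-y|\le2}(1-\chi)(j+\delta)\ge A/16 .$$

Multiply by $h\gamma(y)$ and sum over such $y\in\mathbb L$. For $A$ large enough, this shows that the last two terms of (24) together contribute at least $-O(e^{-P/3})$ to $\langle\Gamma\rangle$.

For the first term, put $g=\chi\gamma b$. This function is smooth and compactly supported, so $\int g'=0$. For each $k\ge2$, Poisson summation gives

$$\Big|h\sum_{x\in\mathbb L}g'(x)\Big|\le h^k\|g^{(k+1)}\|_1.\tag{25}$$

To bound the derivative, we first control $s$ between lattice points. Each $f_m(u|x)e^{x^2/2K}$ is a Laplace transform of a nonnegative function. So the joint message probability $f=\prod_mf_m$ becomes log-convex in $x$ after multiplication by $e^{x^2/2\theta}$. For $y\le x\le y+h$, it follows that

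$$f(\cdot|x)\le e^{h^2/8\theta}\big(f(\cdot|y)+f(\cdot|y+h)\big).$$

Since $e^{h^2/8\theta}=K^{o(1)}$, we obtain $s(x)^2\le K^{o(1)}\big(1+s(y)^2+s(y+h)^2\big)$.

Within distance $1/8$ of the support of $\chi$, we have $c\le A$. Apply Lemma 10(ii) and Cauchy's estimates on discs of radius $1/8$. For fixed $k$, all $l\le k+1$, and $x$ in the support of $\chi$, this gives

$$|b^{(l)}(x)|\le K^{o(1)}\Big(1+\sum_{y\in\mathbb L,\ |y-x|\le1}s(y)^2\Big).$$

Hence $\|g^{(k+1)}\|_1\le K^{o(1)}h^{-1}(1+\langle s^2\rangle)$.

For small $D$ we have $h\le K^{-a/3}$. With $k=\lceil15/a\rceil+2$, the right side of (25) is therefore at most $K^{-4}(1+\langle s^2\rangle)$. This proves (23) and part (b). ∎
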